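# A Short Proof of Scale Invariance for Bayesian Solutions of Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad-Djafari and Idier showed that a Bayesian estimator commutes with changes of scale when its posterior law is scale invariant and its cost transforms affinely. They also determined the exponential priors that lead to such posteriors. This note gives simpler proofs of both statements. The first follows from one identity between expected costs, and needs no sign condition on the cost multiplier. The second, which held most of the work, follows by solving $r$ linear equations in $r+1$ unknowns and evaluating at one point. That step uses no Wronskian, no case distinction, no decomposition of an invariant subspace, and no regularity of the hyperparameters.

## 1. Introduction

Many restoration and reconstruction problems reduce to recovering $\mathbf x\in\mathbb R^n$ from data

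$$\mathbf y=\mathbf A\mathbf x+\boldsymbol\varepsilon,$$

where $\mathbf A$ is a known matrix and $\boldsymbol\varepsilon$ is noise. The unit of measurement is arbitrary, so multiplying the data by $k>0$ ought to multiply the estimate by $k$. Mohammad-Djafari and Idier [1] obtained two results on this requirement.

- Their main theorem gives conditions on the posterior law and the cost under which it holds. The proof transforms a minimized integral step by step, and tacitly takes a certain multiplier to be positive. The sequel [2] has the same proof and makes positivity a hypothesis.
- Their classification identifies the exponential priors that are stable under scaling. This is what makes the theorem usable, and its proof fills their appendix.

Both results have classical roots. The first is an instance of the invariance principle of decision theory [3]. In the variable $\ln x$, the second concerns the functional equation of Stephanos and Levi-Civita [4, 5, 6], or equivalently finite-dimensional translation invariant spaces. Anselone and Korevaar [7] described these spaces, Leland [8] simplified the continuous case, and Engert [9] treated the measurable case. Statistical versions go back to Dynkin [10] and Ferguson [11]. The idea of reducing the functional equation to a differential equation belongs to this literature. What is offered here is a shorter way to make the reduction.

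Section 2 fixes the notation. Section 3 proves the main theorem and states the classification. Section 4 proves the classification and compares the argument with earlier ones. The appendix removes the smoothness assumption, which [1] makes implicitly.

## 2. General Bayesian approach

A Bayesian estimator is specified by two objects:

- a posterior density $p(\mathbf x|\mathbf y;\boldsymbol\theta)$, with hyperparameters $\boldsymbol\theta$;
- a real cost $C(\mathbf z,\mathbf x)$, paid for answering $\mathbf z$ when the truth is $\mathbf x$.

The estimator minimizes the posterior risk

$$R(\mathbf z)=\mathrm E\{C(\mathbf z,\mathbf X)\},\qquad \mathbf X\sim p(\,\cdot\,|\mathbf y;\boldsymbol\theta).$$

These expectations are assumed to be defined, but may be infinite. The decision $\mathbf z$ ranges over $\mathbb R^n$, or over a cone such as the positive orthant. Write $\widehat{\mathbf x}(\mathbf y;\boldsymbol\theta)$ for the set of minimizers, so that neither existence nor uniqueness has to be assumed. A subscript $k$ refers to the problem at scale $k$, with data $k\mathbf y$ and hyperparameters $\boldsymbol\theta_k$.

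## 3. Scale invariant Bayesian estimators

The main theorem of [1] is the following.

**Theorem 1.** *Suppose that for every $k>0$ there are hyperparameters $\boldsymbol\theta_k=f(\boldsymbol\theta_1,k)$ and real numbers $a_k,b_k$ such that, for all $\mathbf x,\mathbf y,\mathbf z$,*

$$p_k(k\mathbf x|k\mathbf y;\boldsymbol\theta_k)=k^{-n}p_1(\mathbf x|\mathbf y;\boldsymbol\theta_1),\tag{1}$$

$$C(k\mathbf z,k\mathbf x)=a_k+b_k\,C(\mathbf z,\mathbf x).\tag{2}$$

*Then $\widehat{\mathbf x}_k(k\mathbf y;\boldsymbol\theta_k)=k\,\widehat{\mathbf x}_1(\mathbf y;\boldsymbol\theta_1)$.*

**Proof.** Let $\mathbf X$ follow the posterior at scale 1. Condition (1) says that $k\mathbf X$ follows the posterior at scale $k$. Using (2) twice with the factor $h=\sqrt k$ gives

$$R_k(k\mathbf z)=\mathrm E\{C(k\mathbf z,k\mathbf X)\}=a_h(1+b_h)+b_h^2\,R_1(\mathbf z).\tag{3}$$

If $b_h\ne0$, then $k\mathbf z$ minimizes $R_k$ exactly when $\mathbf z$ minimizes $R_1$. If $b_h=0$, then $C$ is constant and every decision minimizes both risks. ∎

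The square in (3) is what makes a sign hypothesis unnecessary. The posterior mean is the case $b_k=k^2$. For the maximum a posteriori estimator, whose Dirac cost is only formal, the conclusion is read directly from (1).

It remains to find models satisfying (1). As in [1], take white Gaussian noise of variance $\sigma^2$ and independent positive pixels with prior

$$p(\mathbf x;\boldsymbol\lambda)\propto\exp\Big[-\sum_{j=1}^nS(x_j)\Big],\qquad S=\sum_{i=1}^r\lambda_i\phi_i,$$

where the $\phi_i$ are real measurable functions on $(0,\infty)$. Call $\boldsymbol\lambda$, or $S$, *admissible* if for each $k>0$ there are real numbers $\lambda_i(k)$ and $\beta(k)$ with

$$\sum_{i=1}^r\lambda_i(k)\,\phi_i(kx)=S(x)+\beta(k)\qquad\text{for all }x>0.\tag{4}$$

In that case, replacing $(\mathbf x,\mathbf y,\sigma,\boldsymbol\lambda)$ by $(k\mathbf x,k\mathbf y,k\sigma,\boldsymbol\lambda(k))$ changes the posterior energy

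$$\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}{2\sigma^2}+\sum_{j=1}^nS(x_j)$$

only by the constant $n\beta(k)$. Whenever the posterior is proper, normalizing it gives (1).

Put $k=1/u$ in (4) and replace $x$ by $ux$. The condition becomes

$$S(ux)=\sum_{i=1}^r\lambda_i(1/u)\,\phi_i(x)-\beta(1/u).\tag{5}$$

So $S$ is admissible exactly when all its dilates lie in $W=\operatorname{span}_{\mathbb R}(1,\phi_1,\dots,\phi_r)$. In particular, each $\boldsymbol\lambda(k)$ is then admissible too.

**Theorem 2.** *There are distinct nonzero complex numbers $\alpha_1,\dots,\alpha_M$ and integers $N_0\ge0$, $N_1,\dots,N_M\ge1$, depending only on the $\phi_i$, such that every admissible $S$ has the form*

$$\sum_{m=1}^M\sum_{j=0}^{N_m-1}c_{mj}\,x^{\alpha_m}\ln^jx+\sum_{j=0}^{N_0}c_{0j}\ln^jx,\qquad \sum_{m=0}^MN_m=r.\tag{6}$$

*If the admissible vectors span $\mathbb R^r$, each $\phi_i$ has this form. Conversely, if $W$ consists of all the real-valued functions (6) for some fixed exponents and multiplicities, then every $\boldsymbol\lambda$ is admissible.*

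Non-real exponents give terms that oscillate in $\ln x$. These are noted in [1] and set aside as a modelling choice. They do occur: the functions $x$, $x\cos\ln x$, $x\sin\ln x$ give admissible proper priors whenever $\lambda_1>(\lambda_2^2+\lambda_3^2)^{1/2}$. When such terms are absent, one deletes their exponents and increases $N_0$ accordingly. Then (6) is the formula of [1].

## 4. Proposed method

The method is to choose a differential operator that kills the right side of (5) at the single point $x=1$. The free factor $u$ on the left then carries this information to every point.

**Proof of Theorem 2.** Take the $\phi_i$ to be smooth; the appendix reduces the general case to this one. The operator $D=x\,\mathrm d/\mathrm dx$ kills constants and commutes with dilations. Choose a nonzero real polynomial $P(s)=q_1s+\dots+q_{r+1}s^{r+1}$ such that

$$\big(P(D)\phi_i\big)(1)=0,\qquad i=1,\dots,r.\tag{7}$$

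This is possible because (7) consists of $r$ homogeneous linear equations in $r+1$ unknowns. For fixed $u$, apply $P(D)$ to (5) and set $x=1$:

$$\big(P(D)S\big)(u)=0\qquad\text{for every }u>0.\tag{8}$$

By the textbook fact proved below, $S$ is a combination of the functions $x^\alpha\ln^jx$, where $\alpha$ is a root of $P$ and $j$ is less than its multiplicity. Let the root $0$ have multiplicity $N_0+1$, and let the other roots $\alpha_m$ have multiplicities $N_m$. Then $\sum_{m=0}^M N_m=\deg P-1\le r$. Increasing $N_0$ if necessary gives (6).

The assertion about the $\phi_i$ follows by linearity, since $P$ does not depend on $\boldsymbol\lambda$. The converse follows from

$$(ux)^\alpha\ln^j(ux)=u^\alpha x^\alpha(\ln u+\ln x)^j.\qquad ∎$$

**The Euler–Cauchy equation.** For completeness, here is the fact just used. In the variable $t=\ln x$ one has $D=\mathrm d/\mathrm dt$. The claim is that, for any nonzero complex polynomial $P$, every solution of $P(D)g=0$ is a sum of terms $e^{\alpha t}\pi_\alpha(t)$. Here $\alpha$ is a root of $P$, and $\pi_\alpha$ is a polynomial of degree less than its multiplicity.

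Use induction on $\deg P$, the case of degree zero being trivial. Multiplying $g$ by $e^{-\alpha t}$ shifts all the roots by $-\alpha$, so one may suppose $P(s)=sQ(s)$. The induction hypothesis for $Q$ then describes $Dg$. Integrating $e^{\gamma t}\pi(t)$ preserves the degree of the polynomial factor if $\gamma\ne0$, and raises it by one if $\gamma=0$. The constant of integration is allowed because $P(0)=0$. This proves the claim.

**Special cases.** Suppose that $1,\phi_1,\dots,\phi_r$ are independent and every $\boldsymbol\lambda$ is admissible. Counting dimensions shows that $\deg P=r+1$ and that $W$ is the whole real solution space of (8). The family is therefore determined by the $r$ roots of $P(s)/s$. Real roots give the lists of [1], up to a change of basis and additive constants. Below, $\alpha,\gamma,\delta$ are distinct and nonzero.

- *One parameter.* The roots $\alpha$ and $0$ give $x^\alpha$ and $\ln x$.
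- *Two parameters.* The patterns $(\alpha,\gamma)$, $(\alpha,\alpha)$, $(\alpha,0)$, $(0,0)$ give
$$(x^\alpha,x^\gamma),\quad(x^\alpha,x^\alpha\ln x),\quad(x^\alpha,\ln x),\quad(\ln x,\ln^2x).$$
- *Three parameters.* The seven families come from $(\alpha,\gamma,\delta)$, $(\alpha,\gamma,\gamma)$, $(\alpha,\alpha,\alpha)$, $(\alpha,\gamma,0)$, $(\alpha,\alpha,0)$, $(\alpha,0,0)$ and $(0,0,0)$.

The proof also tests a given family. For the single function $x\ln x$, condition (7) reads $P'(1)=0$, so one can take $P(s)=s(s-2)$. Since $x\ln x$ is not a combination of $1$ and $x^2$, this entropic family is not scale invariant. Adding the function $x$ leads to $P(s)=s(s-1)^2$, and the enlarged family is scale invariant.

**Comparison with earlier proofs.** The work in the classification lies in reaching an equation such as (8).

- The proof in [1] differentiates repeatedly in $k$, which requires smooth $\lambda_i(k)$ and $\beta(k)$. It inverts their Wronskian matrix, treats the singular case by a separate reduction of $r$, and then differentiates the inverted system.
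- The usual modern proof forms a translation invariant space and shows that it is closed under differentiation. It then applies the Cayley–Hamilton theorem or a generalized eigenspace decomposition. See [13, Proposition B.12] for a recent version.
- A matrix variant obtains a generator as a limit of difference quotients and solves a differential system, as in the proof of [12, Theorem 2].

Here (7) and one evaluation replace all of those steps. What remains in common is the solution of a scalar differential equation and, for nonsmooth functions, a smoothing argument.

## 5. Conclusions

The main theorem of [1] reduces to identity (3), which holds under its stated hypotheses and needs no assumption on the sign of $b_k$. The original proof was already short and rests on the same change of scale, so the saving there is modest.

The larger saving is in the classification of priors, where the passage from the functional equation to the differential equation now consists of (7) and (8). This is simpler than any other proof I know. I have not been able to compare it with the full texts of [4]–[11], and so elementary a shortcut may have been noticed before.

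## Appendix: General case

The following lemma extends the proof to measurable $\phi_i$. Automatic regularity of this kind is known [7, 9], and smoothing by convolution is the standard device. Two general facts are used:

- A finite-dimensional real vector space has only one Hausdorff vector topology.
- If $g$ is real and measurable, then $g(\cdot+s)\to g$ in measure on bounded intervals as $s\to0$. This is a consequence of Lusin's theorem.

**Lemma.** *If $g:\mathbb R\to\mathbb R$ is measurable and its translates span a finite-dimensional space $V$, then $g$ is smooth.*

**Proof.** Point evaluations span the dual of $V$. Choose points $t_1,\dots,t_d$ whose evaluations form a basis of the dual, and let $e_1,\dots,e_d\in V$ be the dual basis. Since $V$ is translation invariant,

$$v(s+t)=\sum_{j=1}^dv(s+t_j)\,e_j(t)\qquad(v\in V,\ s,t\in\mathbb R).\tag{A.1}$$

If $v\in V$ vanishes almost everywhere, some $s$ makes all the $v(s+t_j)$ zero, and (A.1) gives $v=0$. Local convergence in measure is thus a Hausdorff vector topology on $V$, so it coincides there with pointwise convergence. Hence $g(\cdot+s)\to g$ pointwise as $s\to0$, which means that $g$ is continuous.

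For smooth compactly supported $\rho$, the function

$$g_\rho(t)=\int g(s+t)\rho(s)\,\mathrm ds$$

is smooth, and it lies in $V$ by (A.1). These functions form a linear subspace of $V$, which is closed because $V$ has finite dimension. As $\rho$ runs through an approximate identity, $g_\rho\to g$ pointwise. So $g$ belongs to this subspace and is smooth. ∎

Now let $W_0$ be the space of smooth members of $W$. It is spanned by $1$ and $r$ smooth functions $\psi_1,\dots,\psi_r$, some possibly zero, chosen independently of $\boldsymbol\lambda$. If $S$ is admissible, the lemma applies to $g(t)=S(e^t)$. Thus $S$ and all its dilates lie in $W_0$. An identity of the form (5) therefore holds with $\psi_i$ in place of $\phi_i$, and the argument of Section 4 gives (6). The other two assertions of Theorem 2 follow as before, without any use of smoothness.
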